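# A SHORT PROOF OF THE SQUARE-ROOT ESTIMATE FOR KARUSH–KUHN–TUCKER SYSTEMS WITH NONUNIQUE MULTIPLIERS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Izmailov proved a square-root upper estimate for solutions of a smooth parametric Karush–Kuhn–Tucker system near a given primal-dual solution. Under two second-order conditions, it bounds the distance to the base primal solution and to its set of multipliers. Neither uniqueness of the multiplier nor strict complementarity is required. We give a short self-contained proof under the same conditions. It uses one elementary lemma on linear subspaces and one passage to the limit, with no decomposition into branch systems. The lemma also yields the accompanying results on limiting directions and upper estimates. We add a direct proof of the corresponding existence theorem, which assumes strict complementarity and a directional regularity condition.

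**Key words:** Karush–Kuhn–Tucker system, sensitivity, Hölder stability, nonunique multipliers, sign-consistent vectors.

**AMS subject classifications.** 90C31

## 1 Introduction

Let $\Phi$, $F$ and $G$ map $\mathbf R^s\times\mathbf R^n$ into $\mathbf R^n$, $\mathbf R^l$ and $\mathbf R^m$, respectively. They define the *Karush–Kuhn–Tucker* (KKT) *system*

$$\begin{array}{l}\Phi(\sigma,x)+\left(\frac{\partial F}{\partial x}(\sigma,x)\right)^{\mathrm T}\lambda+\left(\frac{\partial G}{\partial x}(\sigma,x)\right)^{\mathrm T}\mu=0,\quad F(\sigma,x)=0,\\ \mu\ge0,\quad G(\sigma,x)\le0,\quad\langle\mu,G(\sigma,x)\rangle=0,\end{array}\tag{1.1}$$

with unknowns $(x,\lambda,\mu)$ and parameter $\sigma$. The mapping $\Phi$ need not be a gradient. Fix a solution $(\bar x,\bar\lambda,\bar\mu)$ for the base parameter value, which we take to be $\sigma=0$.

A constraint that is inactive at $(0,\bar x)$ stays inactive nearby, so its multiplier vanishes at every nearby solution. We delete such constraints and thus assume that $G(0,\bar x)=0$. Put

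$$h=(F,G),\qquad y=(\lambda,\mu),\qquad \Psi(\sigma,x,y)=\Phi(\sigma,x)+\left(\frac{\partial h}{\partial x}(\sigma,x)\right)^{\mathrm T}y,$$

and let $\mathcal M=\{y=(\lambda,\mu)\mid\Psi(0,\bar x,y)=0,\ \mu\ge0\}$ be the set of multipliers associated with $\bar x$. Let $A_0$ index those components of $h$ that are inequality constraints with $\bar y_i=0$. *Strict complementarity* means that $A_0=\emptyset$.

Throughout, $\Phi$, $h$ and $\partial h/\partial x$ are continuously differentiable near $(0,\bar x)$, and $\Psi(0,\cdot,\bar y)$ is twice differentiable at $\bar x$. For instance, $\Phi\in C^2$ and $F,G\in C^3$ suffice. Norms are Euclidean. The symbols $O$ and $o$ refer to $(\sigma,x,y)\to(0,\bar x,\bar y)$, with $\sigma=0$ allowed.

Our subject is Izmailov's theorem [8, Theorem 3.3], restated below as Theorem 3.3. If two auxiliary second-order systems have only degenerate solutions, in a sense made precise there, then the solutions of (1.1) near $(0,\bar x,\bar y)$ satisfy

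$$\|x-\bar x\|+\operatorname{dist}(y,\mathcal M)=O(\|\sigma\|^{1/2}).\tag{1.2}$$

The proof in [8] is the only one we know. It selects one of $2^{|A_0|}$ branch systems and then treats two cases separately, one of them through a preliminary theorem. Altogether it makes six passages to the limit, four of which rely on the closedness of a polyhedral cone built for the purpose. Hoffman's error bound [7] then handles the multipliers. The later Hölder estimates in [4, 5] concern primal solutions under constraint qualifications of metric subregularity type, which are not assumed here.

Our approach is to regard the Taylor remainders as additional coordinates. Every solution of (1.1) then becomes a point of one fixed linear subspace. Within that subspace, we shrink some coordinates towards zero while keeping the others. Shrinking preserves signs and zeros, so complementarity holds automatically and no branches are needed. Both auxiliary systems are read off from a single limit, and the same construction produces the required multiplier in $\mathcal M$.

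The proof of (1.2) consists of Lemma 2.1, Proposition 2.1 and the argument following Theorem 3.3. Beyond Taylor's formula it uses only compactness. The theorems themselves, and the scales at which limits are taken, come from [8]; our contribution is the proof. We also prove the other three Hölder theorems of [8], keeping their numbers.

## 2 Lipschitz Stability

Write $q\preceq p$ if each component $q_i$ lies between $0$ and $p_i$, endpoints included. This relation is transitive, and $q\preceq p$ implies $p-q\preceq p$. For an index set $J$, let $p_J$ denote the corresponding subvector.

**Lemma 2.1** *Let $S\subset\mathbf R^\nu$ be a linear subspace and let $J\subset\{1,\dots,\nu\}$. There is $c>0$ such that for every $p\in S$ some $q\in S$ satisfies*

$$q\preceq p,\qquad q_J=p_J,\qquad\|q\|\le c\|p_J\|.$$

**Proof.** Take for $q$ a shortest vector in the compact set $\{q\in S\mid q\preceq p,\ q_J=p_J\}$, which contains $p$. If no $c$ works, there are such shortest vectors $q^k$ with $\|q^k\|>k\|q^k_J\|$. Along a subsequence, $q^k/\|q^k\|\to e\in S$, where $\|e\|=1$ and $e_J=0$. For a large $k$, $q_i^k$ has the sign of $e_i$ whenever $e_i\ne0$, so $\varepsilon e\preceq q^k$ for some $\varepsilon>0$. Then $q^k-\varepsilon e$ lies in the same compact set as $q^k$ and is strictly shorter, a contradiction. ∎

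This Hoffman-type fact is not new. It also follows from the sign-consistent decomposition into elementary vectors [12]; see [3] for related bounds in linear programming. A similar use of minimality and compactness appears in [11].

Let

$$L=\frac{\partial\Psi}{\partial x},\quad T=\frac{\partial^2\Psi}{\partial x^2},\quad\Psi_\sigma=\frac{\partial\Psi}{\partial\sigma},\quad B=\frac{\partial h}{\partial x},\quad H=\frac{\partial^2h}{\partial x^2},\quad h_\sigma=\frac{\partial h}{\partial\sigma},$$

all evaluated at the base point, and let $H[u]$ be the matrix of $H[u,\cdot\,]$. For $(\sigma,x,y)$ near the base point, put

$$u=x-\bar x,\quad v=y-\bar y,\quad w=h(\sigma,x),\quad t=\|u\|,\quad r=\|u\|+\|v\|.$$

Apply Taylor's formula to $h$ and to both terms of $\Psi(\sigma,x,y)=\Psi(\sigma,x,\bar y)+(\frac{\partial h}{\partial x}(\sigma,x))^{\mathrm T}v$. This gives

$$\begin{aligned}a&:=\Psi(\sigma,x,y)-Lu-B^{\mathrm T}v=\Psi_\sigma\sigma+\tfrac12T[u,u]+(H[u])^{\mathrm T}v+o(tr+\|\sigma\|),\\ b&:=w-Bu=h_\sigma\sigma+\tfrac12H[u,u]+o(t^2+\|\sigma\|).\end{aligned}\tag{2.1}$$

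Define a linear subspace and a closed cone by

$$S=\{(v,u,a,b,w)\mid Lu+B^{\mathrm T}v+a=0,\ \ w=Bu+b\},$$

$$C=\{(v,w)\mid w_i=0\ \text{ for } i\notin A_0;\ \ v_i\ge0,\ w_i\le0,\ v_iw_i=0\ \text{ for } i\in A_0\}.$$

Positive components of $\bar\mu$ stay positive nearby. Hence, near the base point, (1.1) says exactly that

$$p:=(v,u,a,b,w)\in S,\qquad(v,w)\in C.$$

To each such solution we attach four vectors of $S$, all of them $\preceq p$. The first is $p^{(1)}=p$. The vectors $p^{(2)}$, $p^{(3)}$ and $p^{(4)}$ are obtained from $p$ by Lemma 2.1, keeping the blocks $(u,a,b)$, $(a,b)$ and $b$, respectively. By (2.1),

$$\begin{array}{ll}\|p^{(1)}\|=O(r+\|\sigma\|),&\quad\|p^{(2)}\|=O(t+\|\sigma\|),\\[2pt] \|p^{(3)}\|=O(tr+\|\sigma\|),&\quad\|p^{(4)}\|=O(t^2+\|\sigma\|).\end{array}\tag{2.2}$$

**Proposition 2.1** *Consider solutions of* (1.1) *near $(0,\bar x,\bar y)$.*

*(a) Suppose that, along a sequence of solutions, positive multiples of some of the vectors $p^{(j)}$ converge. Then each limit lies in $S$, and the first block of any limit, paired with the last block of any limit, lies in $C$.*

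*(b) The estimate $\operatorname{dist}(y,\mathcal M)=O(t+\|\sigma\|)$ holds.*

**Proof.** (a) Let $v'\preceq v$, $w'\preceq w$ and $\alpha,\beta>0$. Then $(v,w)\in C$ implies $(\alpha v',\beta w')\in C$. It remains to note that $S$ is a subspace and $C$ is closed.

(b) Let $v'$ be the first block of $p^{(2)}$. Since $p$ and $p^{(2)}$ lie in $S$ and share the blocks $u$ and $a$, we have $\Psi(0,\bar x,y-v')=B^{\mathrm T}(v-v')=0$. Each component of $y-v'$ lies between those of $\bar y$ and $y$, so its $\mu$-part is nonnegative. Thus $y-v'\in\mathcal M$, and $\|v'\|=O(t+\|\sigma\|)$ by (2.2). ∎

The known Lipschitz estimate is a first illustration. It appears as [8, Theorem 2.3]; see also [6, 9].

**Theorem 2.1** *Suppose that $L\xi+B^{\mathrm T}\eta=0$ and $(\eta,B\xi)\in C$ imply $\xi=0$. Then the solutions of* (1.1) *near $(0,\bar x,\bar y)$ satisfy $\|x-\bar x\|+\operatorname{dist}(y,\mathcal M)=O(\|\sigma\|)$.*

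**Proof.** By Proposition 2.1(b), it suffices to show that $t=O(\|\sigma\|)$. Otherwise, $t>0$ and $\|\sigma\|=o(t)$ along a sequence of solutions tending to the base point. By (2.1) and (2.2), $p^{(2)}/t$ has a limit point $(\eta,\xi,0,0,B\xi)$ with $\|\xi\|=1$. Proposition 2.1(a) then contradicts the hypothesis. ∎

## 3 Hölder Stability

Two auxiliary systems enter the statements. In both, $x$ and $y$ denote auxiliary unknowns. The first system, in $(\xi,\eta,x,y)$, depends on a direction $d\in\mathbf R^s$:

$$\begin{gathered}L\xi+B^{\mathrm T}\eta=0,\qquad Lx+B^{\mathrm T}y+\Psi_\sigma d+\tfrac12T[\xi,\xi]+(H[\xi])^{\mathrm T}\eta=0,\\ \{\eta,\,y\}\times\{B\xi,\ Bx+h_\sigma d+\tfrac12H[\xi,\xi]\}\subset C.\end{gathered}\tag{3.1}$$

The second system is in $(\xi,\eta,x,y,\tilde x,\tilde y)$:

$$\begin{gathered}B^{\mathrm T}\eta=0,\qquad L\xi+B^{\mathrm T}y=0,\qquad L\tilde x+B^{\mathrm T}\tilde y+(H[\xi])^{\mathrm T}\eta=0,\\ \{\eta,\,y,\,\tilde y\}\times\{B\xi,\ B\tilde x,\ Bx+\tfrac12H[\xi,\xi]\}\subset C.\end{gathered}\tag{3.2}$$

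These are exactly the systems of [8], where our $\eta$, $y$, $\tilde y$ are written $(\eta,\zeta)$, $(\lambda,\mu)$, $(\tilde\lambda,\tilde\mu)$. Our (3.1) is [8, (2.8)–(2.11), (2.13), (3.1)–(3.6)], and our (3.2) is [8, (3.25)–(3.40)]. For $i\in A_0$, complementarity is expressed there by the vanishing of a sum of nonnegative terms times a sum of nonpositive terms. This holds if and only if all the pairwise products vanish, which is what our inclusions require.

We begin with limiting directions and the estimate for an isolated solution. Neither result is used in the proof of Theorem 3.3.

**Theorem 3.1** *Let $(\sigma^k,x^k,y^k)\to(0,\bar x,\bar y)$ be solutions of* (1.1), *and let $0<\tau_k\to0$. Then every limit point $(d,\xi,\eta)$ of the sequence $(\sigma^k/\tau_k^2,\,(x^k-\bar x)/\tau_k,\,(y^k-\bar y)/\tau_k)$ satisfies* (3.1) *with some $x$ and $y$.*

**Proof.** Pass to a subsequence realizing the limit point. By (2.2), we may also assume that $p^{(1)}/\tau_k$ and $p^{(3)}/\tau_k^2$ converge. By (2.1), their limits have the form

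$$(\eta,\ \xi,\ 0,\ 0,\ B\xi),\qquad\big(y,\ x,\ \Psi_\sigma d+\tfrac12T[\xi,\xi]+(H[\xi])^{\mathrm T}\eta,\ \bar b,\ Bx+\bar b\big),$$

where $\bar b=h_\sigma d+\frac12H[\xi,\xi]$. Proposition 2.1(a) gives (3.1). ∎

**Theorem 3.2** *Suppose that every solution of* (3.1) *with $d=0$ has $(\xi,\eta)=(0,0)$. Then the solutions of* (1.1) *near $(0,\bar x,\bar y)$ satisfy $\|x-\bar x\|+\|y-\bar y\|=O(\|\sigma\|^{1/2})$.*

**Proof.** Otherwise, $r>0$ and $\|\sigma\|=o(r^2)$ along a sequence of solutions tending to the base point. Theorem 3.1 with $\tau_k=r$ yields a solution of (3.1) with $d=0$ and $\|\xi\|+\|\eta\|=1$. ∎

We come to the main theorem, in which $\mathcal M$ need not be a singleton.

**Theorem 3.3** *Suppose that:*

*(i) every solution of* (3.1) *with $d=0$ has $\xi=0$;*

*(ii) every solution of* (3.2) *has $\xi=0$ or $\eta=0$.*

*Then the solutions of* (1.1) *near $(0,\bar x,\bar y)$ satisfy*

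$$\|x-\bar x\|+\operatorname{dist}(y,\mathcal M)=O(\|\sigma\|^{1/2}).$$

**Proof.** By Proposition 2.1(b), it suffices to show that $t^2=O(\|\sigma\|)$. Otherwise, $t>0$ and $\|\sigma\|=o(t^2)$ along a sequence of solutions tending to the base point. Eventually $t^2\le tr\le t\le r$, so $\|\sigma\|$ is negligible at each of these four scales.

By (2.2), we can pass to a subsequence along which $t/r\to\theta\in[0,1]$ and the four vectors below converge. By (2.1), their limits have the following form, where $*$ marks an entry we do not need:

$$\begin{array}{c|ccccc} & v&u&a&b&w\\ \hline p^{(1)}/r&\eta&\theta\xi&0&0&\theta B\xi\\ p^{(2)}/t&y&\xi&0&0&B\xi\\ p^{(3)}/(tr)&\tilde y&\tilde x&\frac\theta2T[\xi,\xi]+(H[\xi])^{\mathrm T}\eta&\frac\theta2H[\xi,\xi]&B\tilde x+\frac\theta2H[\xi,\xi]\\ p^{(4)}/t^2&*&x&*&\frac12H[\xi,\xi]&Bx+\frac12H[\xi,\xi]\end{array}$$

Here $\xi=\lim u/t$ and $\eta=\lim v/r$, so $\|\xi\|=1$ and $\theta+\|\eta\|=1$. By Proposition 2.1(a), each row lies in $S$, and each entry of column $v$ paired with each entry of column $w$ lies in $C$.

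If $\theta=0$, these statements include all of (3.2), with $\|\xi\|=\|\eta\|=1$. This contradicts (ii). If $\theta>0$, the first and third rows, divided by $\theta$, show that $(\xi,\eta/\theta,\tilde x/\theta,\tilde y/\theta)$ solves (3.1) with $d=0$. This contradicts (i). ∎

The estimates so far do not assert that perturbed solutions exist. The next theorem does. In [8] it is deduced from the implicit function theorem [1, Theorem 4]; see [10] for later developments. We prove it directly by the rescaling familiar from bifurcation theory [2], for which we claim no novelty. Put

$$D=\begin{pmatrix}L&B^{\mathrm T}\\B&0\end{pmatrix}.$$

**Theorem 3.4** *Let $A_0=\emptyset$, and let $(d,\xi,\eta)$ satisfy* (3.1) *with some $x$ and $y$. Suppose that the linear system*

$$\begin{gathered}Lx^1+B^{\mathrm T}y^1+T[\xi,x^2]+(H[\xi])^{\mathrm T}y^2+(H[x^2])^{\mathrm T}\eta=0,\\ Bx^1+H[\xi,x^2]=0,\qquad(x^1,y^1)\in(\ker D)^\perp,\qquad(x^2,y^2)\in\ker D\end{gathered}\tag{3.3}$$

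*has only the zero solution. Then for any $\rho(\tau)=o(\tau)$ and all small $\tau>0$, system* (1.1) *with $\sigma=\tau d+\rho(\tau)$ has a solution $(\bar x,\bar y)+\tau^{1/2}(\xi,\eta)+o(\tau^{1/2})$.*

**Proof.** Write $z=(u,v)$. Since $A_0=\emptyset$, system (1.1) near the base point is the equation $E(\sigma,z)=0$, where $E=(\Psi,h)$. By (2.1),

$$E(\sigma,z)=Dz+E_\sigma\sigma+Q(z)+o(\|\sigma\|+\|z\|^2),$$

where $E_\sigma=(\Psi_\sigma,h_\sigma)$ and $Q(z)=(\frac12T[u,u]+(H[u])^{\mathrm T}v,\ \frac12H[u,u])$. With $\bar z=(\xi,\eta)$ and $\hat z=(x,y)$, system (3.1) reads $D\bar z=0$, $D\hat z+E_\sigma d+Q(\bar z)=0$.

Split each $e\in\mathbf R^{n+l+m}$ as $e^1+e^2$ with $e^1\in(\ker D)^\perp$ and $e^2\in\ker D$. The assumption on (3.3) says that the linear map $\Lambda e=De^1+Q'(\bar z)e^2$ is injective, hence invertible. Put $z_\tau(e)=\tau^{1/2}(\bar z+e^2)+\tau(\hat z+e^1)$. Since $Q$ is quadratic, substitution gives

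$$\tau^{-1}E(\tau d+\rho(\tau),z_\tau(e))=\Lambda e+Q(e^2)+o(1)$$

as $\tau\to0$, uniformly for $\|e\|\le1$. Therefore, on the unit ball, the continuous map

$$\Gamma_\tau(e)=e-\tau^{-1}\Lambda^{-1}E(\tau d+\rho(\tau),z_\tau(e))$$

satisfies $\|\Gamma_\tau(e)\|\le c\|e\|^2+\delta(\tau)$, with a constant $c\ge1$ and $0<\delta(\tau)\to0$. Once $4c\,\delta(\tau)\le1$, it maps the closed ball of radius $2\delta(\tau)$ about zero into itself. By Brouwer's theorem it has a fixed point $e(\tau)$ there. Then $z_\tau(e(\tau))=\tau^{1/2}\bar z+o(\tau^{1/2})$ solves $E=0$. ∎

Two examples show the limits of Theorem 3.3. In the first, the exponent $1/2$ is attained by both terms of the estimate.

**Example 3.1** Take $s=1$, $n=l=2$, $m=0$, $\Phi(\sigma,x)=(x_2,x_1)$, $F(\sigma,x)=(x_1,\,x_2^2-\sigma)$, and $\bar x=0$, $\bar y=0$. Then $\mathcal M=\{0\}\times\mathbf R$. Both (3.1) with $d=0$ and (3.2) contain the equations $B\xi=0$ and $Bx+\frac12H[\xi,\xi]=0$. These force $\xi=0$, so (i) and (ii) hold. For $\sigma>0$, the point $x=(0,\sqrt\sigma)$, $y=(-\sqrt\sigma,0)$ solves (1.1), and

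$$\|x-\bar x\|=\operatorname{dist}(y,\mathcal M)=\sqrt\sigma.$$

The same two equations belong to the modified system in [8, Remark 3.2]. The hypothesis of that remark therefore holds here, while its conclusion $\operatorname{dist}(y,\mathcal M)=O(\|\sigma\|)$ fails. For this reason we have not included that refinement.

The second example shows that the alternative $\theta=0$ does occur, so that (ii) cannot be dropped.

**Example 3.2** Take $s=l=1$, $n=2$, $m=0$, $\Phi(\sigma,x)=(x_2^2,0)$, $F(\sigma,x)=x_1^2-\sigma$, and $\bar x=0$, $\bar y=0$. Here $L=0$ and $B=0$. System (3.1) with $d=0$ reduces to $\xi_1^2=0$ and $\xi_2^2+2\eta\xi_1=0$, so (i) holds. However, for $\tau>0$,

$$\sigma=\tau^6/4,\qquad x=(-\tau^3/2,\ \tau^2),\qquad y=\tau$$

is a solution of (1.1), and $\|x-\bar x\|/\sigma^{1/2}\ge2/\tau\to\infty$ as $\tau\to0$.
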